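# Models that are independent of their inputs generalize like the Bayesian posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Janzing and Schölkopf observed that overfitting and hidden confounding both make a regression vector depend on the distribution of the predictors. They conjectured that models without such dependence generalize to new data and to interventions. We show that this fails if only the regression function is independent, and we prove it, with the exact constant, once the fitted noise is counted as part of the mechanism. In bounded regression, for every learner, model class and prior, a dependence of $o(n)$ forces *training error + test error = 2 × Bayes error*, except at jumps of the learning curve. In the ICA based confounding model, a dependence of $o(d)$ forces the estimated causal vector to behave like a draw from the unknown true posterior. If any method can recover the causal vector under slightly stronger confounding, then every such learner recovers it.

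## 1 Introduction

The principle of independent mechanisms says that a cause carries no information about the mechanism that turns it into its effect (Janzing and Schölkopf, 2010; Peters et al., 2017). It is usually read as an assumption about nature. Janzing and Schölkopf (2018) noticed that it also says something about *fitted* models. Hidden common causes push a regression vector towards the small eigenvalues of the covariance matrix, and overfitting does the same. They conjectured, informally, that models free of such dependence are more likely to generalize to new samples, other domains and interventions (cf. Schölkopf et al., 2012).

Later work estimated the strength of confounding consistently (Rendsburg et al., 2022) and studied the causal risk of ridge regression, Lasso and classes of limited capacity (Janzing, 2019; Vankadara et al., 2022). These results do not say whether independence *itself* makes a model good. Neither do the information-theoretic bounds of Russo and Zou (2016) and Xu and Raginsky (2017), which charge a model for its information about inputs and labels together. That information is of order $n$ when the dimension is comparable to $n$, or when noisy labels are interpolated (cf. Nikolaou, 2026).

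We read the conjecture as a claim about all learning algorithms, and we charge only for information about the inputs. Our contributions are the following.

- On average, an independent model predicts interventions as the Bayesian who knows the true prior does (Theorem 1).
- Its training and test errors add up to twice the Bayes error. Averages of independent models attain the Bayes error, also after a shift of domain (Theorem 2).
- For a single data set, Occam's razor can be strengthened: a hypothesis need not be simple, provided that it contains little algorithmic information about the inputs (Theorem 3).
- Under hidden confounding, an independent model has the correct confounding strength, imitates the true posterior, and has twice the least possible interventional risk (Theorem 4). Nothing is assumed about the structure of the causal vector.
- Independence of the regression function alone is not enough. We determine which classes can memorize noise without any such dependence (Theorem 5).

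A factor of two is known for particular methods: nearest neighbours (Cover and Hart, 1967), posterior sampling (Haussler et al., 1994) and minimum complexity denoising (Donoho, 2002). Nakkiran and Bansal (2020) found that interpolators reproduce the label distribution, and Kulynych et al. (2022) derived such behaviour from stability with respect to whole samples. Mooij et al. (2009) fit regression functions by minimizing the dependence between input and residual. What is new here, to our knowledge, is that independence from the inputs forces posterior-like behaviour on every method, even when the data are far from determining the mechanism.

## 2 Model for learning with independent mechanisms

All spaces are standard Borel, and functions come from measurably parametrized families. Logarithms are natural unless indicated.

**Definition 1 (mechanism and learner).** The inputs $\mathbf x=(x_1,\dots,x_n)$ have an arbitrary law. The *mechanism* $\omega=(f,u_1,\dots,u_n)$ consists of a function and noise values. It is drawn independently of $\mathbf x$ from an arbitrary prior, and it generates
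$$y_i=f(x_i,u_i).$$
A *learner* is a possibly randomized map from $(\mathbf x,\mathbf y)$ to a mechanism $\hat\omega=(\hat f,\hat u_1,\dots,\hat u_n)$ with $y_i=\hat f(x_i,\hat u_i)$ for all $i$.

Every regression method is a learner, with its residuals as additive noise values. The prior may be a point mass, and the learner need not know it.

**Definition 2 (dependence).** The dependence of a learner is the mutual information
$$\Delta:=I(\mathbf x;\hat\omega).$$

Thus $\Delta$ measures how far the fitted model violates the principle that nature obeys. It counts both a function that depends on the inputs and residuals that do. Let $P$ be the law of the data.

**Lemma 1 (least dependence in a model class).** Let $\Pi'$ be a prior on a class of mechanisms and $P'$ the law of the data that it generates. Sampling from the posterior of $\Pi'$ gives $\Delta\le \mathrm{KL}(P\|P')$. The infimum of $\Delta$ over all learners with values in the class is $\inf_{\Pi'}\mathrm{KL}(P\|P')$.

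*Proof.* Since $\mathbf y$ is a function of $(\mathbf x,\hat\omega)$, the chain rule expands $\mathrm{KL}(P_{\mathbf x,\hat\omega}\|P_{\mathbf x}\otimes\Pi')$ in two ways:
$$\Delta+\mathrm{KL}(P_{\hat\omega}\|\Pi')=\mathrm{KL}(P\|P')+\mathbf E\,\mathrm{KL}\big(P_{\hat\omega|\mathbf x,\mathbf y}\,\|\,\Pi'(\cdot|\mathbf x,\mathbf y)\big).\tag{1}$$
The last term vanishes for the posterior sampler. For the lower bound, take $\Pi'=P_{\hat\omega}$. ∎

Identity (1) is familiar from variational inference (Hoffman and Johnson, 2016). It shows that the true posterior has $\Delta=0$. A mixture of priors $\Pi'_j$ with weights $w_j$ gives
$$\Delta\le\min_j\big\{\log(1/w_j)+\mathrm{KL}(P\|P'_j)\big\}.\tag{2}$$
A deterministic learner whose output has finite entropy has $\Delta=H(\hat\omega)-H(\mathbf y|\mathbf x)$, the redundancy of describing the labels by a model and its residuals. Bayesian sampling and efficient compression are therefore two ways of being independent.

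The results below do not follow from (1) alone. The law of $\hat\omega$ can be singular to the true prior, and a divergence of $o(n)$ lets a learner concentrate on sets of vanishing posterior probability.

## 3 Predicting interventions

Let $\mathcal D_t$ denote the first $t$ samples. For a fixed input $\xi$, let $p_t(\cdot|\xi)$ be the law of $f(\xi,u_t)$ given $\mathcal D_{t-1}$. This is the optimal prediction for the intervention $do(x_t=\xi)$. Let $\hat p_t(\cdot|\xi)$ be the law of $\hat f(\xi,\hat u_t)$ given $\mathcal D_{t-1}$. This is the fitted model's answer, averaged over the remaining data and the learner's randomness.

**Theorem 1 (dependence bounds regret).** Every learner satisfies
$$\sum_{t=1}^n\mathbf E\,\mathrm{KL}\big(p_t(\cdot|x_t)\,\|\,\hat p_t(\cdot|x_t)\big)\le\Delta .$$

*Proof.* Draw $x_t'$ from the law of $x_t$ given $x_{<t}$, independently of everything else. The divergence of the law of $(x_{<t},\hat\omega,x_t)$ from that of $(x_{<t},\hat\omega,x'_t)$ is $I(x_t;\hat\omega|x_{<t})$. These terms sum to $\Delta$.

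The fitted model reproduces the labels, so $\mathcal D_{t-1}$ is a function of $(x_{<t},\hat\omega)$. We may therefore apply to both triples the map
$$(x_{<t},\hat\omega,\xi)\mapsto\big(\mathcal D_{t-1},\xi,\hat f(\xi,\hat u_t)\big).$$
The first two coordinates of the two images have the same law, because $\omega$ is independent of $\mathbf x$. Given them, the third coordinate has law $p_t$ in the first image and $\hat p_t$ in the second. The data processing inequality completes the proof. ∎

The inputs need not be independent or identically distributed. Each index $t$ may also stand for a whole data set from its own domain.

## 4 Overfitting

Now let the inputs be i.i.d. from $P_X$, let the noise values be i.i.d. and independent of $f$, and assume $|y|\le1$. Consider additive fits $y_i=\hat f(x_i)+\hat u_i$ with $|\hat f|\le1$ and $\sum_i\hat u_i=0$. The last condition fixes the constant that could otherwise be moved between function and noise.

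Write $R_{\rm train}$ and $R_{\rm test}$ for the expected squared errors of $\hat f$ on the sample and on a new point. The *Bayes error* $B_t$ is the least test error attainable from $t$ samples by a method that knows the prior.

**Theorem 2 (training error plus test error).**

(a) For every learner of this form and $1\le k\le n$,
$$\big|R_{\rm train}+R_{\rm test}-2B_n\big|\le 14\sqrt{\frac{\Delta+1}{k}}+5\sqrt{B_{n-k}-B_n}.\tag{3}$$

(b) For $j=1,\dots,r$, fit $\hat f_j$ to the first $n+jk$ samples, presented in random order, with dependence at most $\Delta$. Consider any test domain whose input law has density at most $\rho$ with respect to $P_X$. There, the test error $R'$ of $\frac1r\sum_j\hat f_j$ and the Bayes error $B'_n$ satisfy
$$\sqrt{R'}\le\sqrt{B_n'}+\sqrt\rho\left[\frac1{\sqrt r}+4\Big(\frac{\Delta+1}{k}\Big)^{1/4}\right].$$

The proof is in the appendix. No measure of capacity appears. An independent model may lower its training error below the Bayes error, but it then pays exactly the same amount in test error. Conversely, where the learning curve is continuous, a learner that violates this law by a constant has dependence of order $n$. This extends the observation of Janzing and Schölkopf (2018) from least squares to arbitrary methods.

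The last term of (3) is small for most sample sizes, whatever the prior. Indeed, $\sum_{N<n\le2N}(B_{n-k}-B_n)\le k$ for $k\le N$. If the dependence is at most $\Delta\le N-1$ throughout this range, then $k=\lceil\sqrt{(\Delta+1)N}\rceil$ bounds the average of the left side of (3) by $O\big(((\Delta+1)/N)^{1/4}\big)$.

That term cannot be dropped. Let $f$ be a random $\pm1$ parity of $p$ uniform bits, without noise, and let $n=p+\lceil\sqrt p\rceil$, so that $B_n\to0$. Output a uniformly random $\pm1$ function that fits the data. Lemma 1 gives $\Delta\le\log2\cdot\mathbf E(n-\operatorname{rank}\mathbf x)=O(\sqrt n)$, yet $R_{\rm test}\to2$. Here the learning curve has just jumped from $1$ to $0$.

## 5 Single data sets

Algorithmic information lets us state the principle for one model and one data set, without a prior. Let the inputs be binary strings with computable law $P_X$. Let the labels lie in $\{0,1\}$, with $P_{Y|X}$ arbitrary, and let the samples be i.i.d. Write $K$ for prefix complexity on a machine that knows $n$, $P_X$ and a rational $\lambda\in(0,1]$. For a computable classifier $h$, set
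$$\omega_h:=\big(h,(y_i\oplus h(x_i))_i\big),\qquad \Delta(h):=K(\mathbf x)-K(\mathbf x|\omega_h).$$

A *competitor* is a program $A$ that names a nonempty set $J\subseteq\{1,\dots,n\}$ and maps any samples outside $J$ to a computable classifier $g$. Let $R$ denote the probability of error and $R_J$ the fraction of errors on $J$.

**Theorem 3 (independence in place of simplicity).** With probability at least $1-\alpha$, all classifiers $h$ and all competitors $A$ simultaneously satisfy
$$R(h)\le(1+\lambda)\big(R_J(h)+2R_J(g)\big)+\frac{2}{\lambda|J|}\Big(\Delta(h)+2K(A)+2\log_2\frac2\alpha+O(1)\Big).$$

The proof is in the appendix. It compares two classifiers on training inputs and on fresh inputs, as in Schuurmans (1997) and Kääriäinen (2005).

For an interpolator, $\Delta(h)\le K(h)+O(1)$, and the competitor that simply outputs $h$ recovers the Occam bound of Blumer et al. (1987) up to constants. But $h$ may be arbitrarily complex. If it fits the data and $\Delta(h)=o(n)$, its error is asymptotically at most twice that of *every* fixed learning algorithm trained on 99% of the data.

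The factor two is optimal. Let the labels come from a random table on a very large finite domain, with entries equal to $1$ with probability $\eta$. A posterior sample $h$ is independent of $\mathbf x$, so $\Delta(h)$ is bounded in probability. Its error is close to $2\eta(1-\eta)$, while the constant $0$ has error close to $\eta$.

## 6 Confounding

We turn to the model of Janzing and Schölkopf (2018),
$$\mathbf X=M\mathbf Z,\qquad Y=a^T\mathbf X+c^T\mathbf Z,$$
with $d\ge3$ predictors and $\ell\ge d$ uncorrelated hidden sources of unit variance. Write $\Sigma=MM^T$ and $\tau=\frac1d\operatorname{tr}$. Regression returns
$$a'=a+\Sigma^{-1}Mc$$
instead of the causal vector $a$. Their method draws $a$ from an isotropic Gaussian. We put the generic orientation into $M$, so that $a$ may be sparse, discrete or structured in any other way.

**Definition 3 (confounding with an arbitrary causal vector).** Fix $\kappa\ge1$, and draw the following independently:

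1. $a$ from any law on the ball of radius $\kappa$;
2. $c\sim\mathcal N(0,\sigma^2I/d)$, where $1/\kappa\le\sigma\le\kappa$;
3. $M=U\Lambda V^T$, where $U$ is a uniform orthogonal matrix, $V$ is an independent uniform $\ell\times d$ matrix with orthonormal columns, and $\Lambda$ is a fixed positive diagonal matrix.

The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ and have spread $v:=\tau(\Sigma^{-2})-\tau(\Sigma^{-1})^2\ge1/\kappa$.

This is an instance of Definition 1. The inputs are the columns of $M$, the labels are the entries of $M^Ta+c$, and the noise values are the entries of $c$. A learner may use all these data, and in particular the covariance matrix of $(\mathbf X,Y)$. Its estimate $\hat a$ implies the confounding vector $\hat c=c+M^T(a-\hat a)$, so
$$\Delta=I(M;\hat a,\hat c).$$

If an intervention gives $\mathbf X$ the second moment matrix $Q$, the excess squared error of $\hat a$ is $\|\hat a-a\|_Q^2:=(\hat a-a)^TQ(\hat a-a)$. We allow any $0\preceq Q\preceq I$, possibly depending on $\Sigma$. Since $(\Sigma,a')$ is sufficient for $a$, the least risk of any method is
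$$B_Q(\sigma):=\mathbf E\,\big\|a-\mathbf E[a|\Sigma,a']\big\|_Q^2 .$$

Section 4 compared a learner with a Bayesian who has slightly fewer samples. Here the Bayesian faces slightly stronger confounding. For $0<\delta\le1$ and an independent $\zeta\sim\mathcal N(0,\sigma^2I/d)$ in $\mathbb R^d$, put
$$\mathcal D:=(\Sigma,\ a'+\delta\Sigma^{-1/2}\zeta).$$
These are data from the same model with $\sigma$ replaced by $\sigma_\delta:=\sigma\sqrt{1+\delta^2}$. Finally, let $s:=\sigma\sqrt{1+\delta^{-2}}$ and $N:=s\Sigma^{-1/2}g$, with an independent $g\sim\mathcal N(0,I/d)$.

**Theorem 4 (independent estimates imitate the posterior).** Consider any learner with $\mathbf E\|\hat a\|^4\le\kappa^4$, and put $\varepsilon:=\sqrt{(\Delta+1)/d}$. The following hold with a constant $C$ that depends only on $\kappa$.

(a) The estimate splits $a'$ into causal and confounded parts of the correct lengths:
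$$\mathbf E\big|\|\hat a\|^2-\|a\|^2\big|+\mathbf E\big|\|a'-\hat a\|^2-\|a'-a\|^2\big|\le C\varepsilon .$$

(b) For every measurable $\psi$ that is 1-Lipschitz in its second argument,
$$\big|\mathbf E\big[\psi(\mathcal D,\hat a+N)-\psi(\mathcal D,a+N)\big]\big|\le C\varepsilon/\delta .$$

(c) For every $Q$ as above,
$$\Big|\mathbf E\|\hat a-a\|_Q^2-2B_Q(\sigma)\Big|\le C\Big(\frac\varepsilon\delta+\sqrt{B_Q(\sigma_\delta)-B_Q(\sigma)}\Big),\tag{4}$$
$$\mathbf E\|\hat a-a\|_Q^2\le4B_Q(\sigma_\delta)+C\varepsilon/\delta.\tag{5}$$

The proof is in the appendix. Suppose that $\Delta=o(d)$.

By (a), the fitted model has the correct confounding strength $\beta=\|a'-a\|^2/(\|a\|^2+\|a'-a\|^2)$.

By (b), the law of $\hat a$ given $\mathcal D$ approaches the true posterior in Wasserstein distance after Gaussian smoothing. For single coefficients, the smoothing can be undone. Apply (b) to the real part of $\frac1d\sum_jh_j(\mathcal D)e^{it\sqrt d\,b_j}$ with $|h_j|\le1$, which is $|t|$-Lipschitz in $b$. It follows that the conditional characteristic functions of $\sqrt d\,\hat a_j$ and $\sqrt d\,a_j$ differ by at most $C|t|e^{Ct^2/\delta^2}\varepsilon/\delta$, on average over $j$ and $\mathcal D$.

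By (4), the interventional risk is twice the optimum, except near jumps of the bounded monotone function $B_Q$. By (5), the principle of independent mechanisms is *complete* in this model. If some method recovers $a$ at the level $\sigma_\delta$ for a fixed $\delta>0$, by exploiting sparsity or any other structure, then every learner with $\Delta=o(d)$ recovers it at the level $\sigma$.

Such learners exist without knowledge of the prior, as the appendix shows:

**Lemma 2 (one learner for all exchangeable priors).** There is a learner, using only $\kappa$, $\ell$ and the covariance matrix of $(\mathbf X,Y)$, with $\Delta\le C(\sqrt d\log d+\log\ell)$ for every $\sigma$ and every permutation invariant law of $a$ in Definition 3.

Two examples with $a=0$, and hence $B_Q=0$, show the limits of Theorem 4. First, sample from the posterior of the wrong prior $\mathcal N(0,r^2I/d)$, with $r$ small. Lemma 1 gives $\Delta=O(dr^4)$, while the posterior variance contributes a risk of order $r^2$. So the order $\sqrt{\Delta/d}$ and the condition $\Delta=o(d)$ are sharp. Second, let $\ell=d$ and $\Sigma=I$. Then $\hat a=a'$ has $\hat c=0$ and $\Delta=0$, but risk $\sigma^2$. So some spread of the spectrum is necessary.

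## 7 Independence of the function alone

The most literal reading of the conjecture asks only that $\hat f$ be independent of the inputs. For interpolators this is our definition. It also suffices in Theorem 3 against competitors that ignore the labels, since the proof then never uses the residuals. In general it is too weak.

*Confounding.* In Definition 3, let $a=0$ and $\hat a:=\Sigma^{1/2}a'$. Given $M$, this vector has law $\mathcal N(0,\sigma^2I/d)$. Its direction therefore has exactly the null distribution of the test for non-confounding of Janzing and Schölkopf (2018). It predicts $Y$ with covariance $a'^T\Sigma^{3/2}a'$, which is of order one, and yet it is a pure artifact.

*Overfitting.* Let $x_i\sim\mathcal N(0,I_d)$ and $y_i=a^Tx_i$ with $1\le n<d$. Here $a$ is $g\sim\mathcal N(0,I/d)$ rounded to the grid $(\eta/\sqrt d)\mathbb Z^d$. The grid is countable, so the data determine $a$ almost surely and $B_n=0$. Draw $g'$ from the law of $g$ given $a$, draw an independent copy $g''$ of $g$, and output
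$$\hat a:=Sg'+(I-S)g'',$$
where $S$ projects onto the span of the inputs. Given $\mathbf x$, this has law $\mathcal N(0,I/d)$, so $I(\mathbf x;\hat a)=0$. The training error is at most $\eta^2$. The test error is $2(1-n/d)+O(\eta)$, which for $n\ll d$ is about twice that of predicting zero.

For binary labels we can say exactly when overfitting can hide in this way. Let $\mathcal H$ be a finite class of classifiers, with i.i.d. inputs. For a prior on $\mathcal H$, let $e_t$ be the Bayes probability of error after $t$ noiseless samples. Let $\gamma$ be the minimum over priors of $\frac1n\sum_{t<n}(\frac12-e_t)$, the average advantage over guessing.

**Theorem 5 (invisible memorization).** Let the labels be fair coins independent of the inputs. Let $q$ be the least expected training error of a learner with output $\hat h\in\mathcal H$ and $I(\mathbf x;\hat h)=0$. Then, with $H$ the binary entropy,
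$$q\le\gamma\le\sqrt{H(q)/2}.$$

*Proof.* Take a minimizing prior, and let $z=(h(x_i))_i$ for $h$ drawn from it. Given $\mathbf x$, couple $z$ and $\mathbf y$ optimally one coordinate at a time, as in Marton (1986). They disagree at step $t+1$ with probability $\frac12-e_t$. The learner generates $z$ from $\mathbf y$ by this coupling and then draws $\hat h$ from the posterior given $(\mathbf x,z)$. Given $\mathbf x$, its output follows the prior. Hence $q\le\gamma$.

Conversely, take an optimal learner and $z=(\hat h(x_i))_i$. Then
$$n\log2=H(\mathbf y|\mathbf x)\le H(z|\mathbf x)+nH(q).$$
Use the law of $\hat h$ as prior. The chain rule and Pinsker's inequality give $n\log2-H(z|\mathbf x)\ge2\sum_{t<n}(\frac12-e_t)^2\ge2n\gamma^2$. ∎

A class can thus memorize noise without a trace exactly when it cannot be learned at that sample size.

## 8 Discussion

A fitted model whose function and noise are independent of its inputs is, for the predictions considered here, as good as a sample from the true posterior. This confirms the conjecture of Janzing and Schölkopf (2018) in a precise form, for both of their artifacts, and the price is a factor of two.

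Independence is sufficient for generalization but not necessary: the posterior mean is optimal, and it is dependent unless the data nearly determine the mechanism. Our results also give no efficient algorithm. Tests can reveal a large dependence, but they cannot certify a small one, and the learner of Lemma 2 is expensive. Finally, we have treated finite samples and confounding separately. It remains open to treat them together, and to find out what follows when a model passes only the efficiently computable tests of independence.

## 9 Appendix

### 9.1 Proof of Theorem 2

We may let the learner shuffle its sample first. This leaves the errors unchanged. It does not increase $\Delta$, because the permutation is independent of $\mathbf x$ and the dependence given the permutation is $\Delta$. The triples $(x_i,y_i,\hat u_i)$ are then exchangeable given $\hat f$.

Let $m_t$ be the Bayes predictor given $\mathcal D_t$. Put $p=n-k$ and $m=m_p$, and write $\|\cdot\|$ for the norm of $L^2(P_X)$. Since the inputs are independent,
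$$\sum_{t>p}I(x_t;x_{\le p},\hat\omega)\le I(x_{>p};x_{\le p},\hat\omega)\le\Delta .$$
The $k$ summands are equal, and $\mathcal D_p$ is a function of $(x_{\le p},\hat\omega)$. For a fresh input $x'$, Pinsker's inequality therefore gives
$$\mathrm{TV}\big((\mathcal D_p,\hat\omega,x_n),(\mathcal D_p,\hat\omega,x')\big)\le\sqrt{\Delta/(2k)}.\tag{6}$$

The mean $\bar u$ of the last $k$ residuals is a sample mean, without replacement, from numbers in $[-2,2]$ that sum to zero. Hence $\mathbf E\bar u^2\le4/k$. For every function $\varphi$ of $(\hat f,\mathcal D_p)$ with $|\varphi|\le2$, exchangeability yields
$$|\mathbf E\,\hat u_n\varphi|=|\mathbf E\,\bar u\varphi|\le4/\sqrt k.\tag{7}$$

(a) Consider $(\hat f(\xi)+\hat u_n-m(\xi))^2\in[0,16]$. At $\xi=x_n$ its expectation is $B_p$. At $\xi=x'$ its expectation is
$$\mathbf E\|\hat f-m\|^2+R_{\rm train}+2\,\mathbf E\Big[\hat u_n\int(\hat f-m)\,dP_X\Big].$$
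By (6) and (7),
$$\big|\mathbf E\|\hat f-m\|^2+R_{\rm train}-B_p\big|\le16\sqrt{\frac{\Delta}{2k}}+\frac8{\sqrt k}\le14\sqrt{\frac{\Delta+1}k}.$$
The learner sees only the data, so $R_{\rm test}=B_n+\mathbf E\|\hat f-m_n\|^2$. Moreover $\mathbf E\|m_n-m\|^2=B_p-B_n\le1$, and consequently
$$\big|\mathbf E\|\hat f-m_n\|^2-\mathbf E\|\hat f-m\|^2\big|\le4\sqrt{B_p-B_n}.$$
Adding these estimates gives (3).

(b) Let $b:=\mathbf E[\hat f|\mathcal D_p]-m$, and consider $b(\xi)(\hat f(\xi)+\hat u_n-m(\xi))\in[-8,8]$. At $\xi=x_n$ its expectation is zero. At $\xi=x'$ it is $\mathbf E\|b\|^2+\mathbf E[\hat u_n\int b\,dP_X]$. By (6) and (7),
$$\mathbf E\|b\|^2\le12\sqrt{(\Delta+1)/k}.$$
Apply this at each sample size $n+jk$, and write $\hat f_j=m_{n+(j-1)k}+b_j+\xi_j$. The $\xi_j$ are martingale differences with $\mathbf E\|\xi_j\|^2\le1$, so their average has mean squared norm at most $1/r$.

In the test domain, norms grow by at most $\sqrt\rho$. The $m_t$ remain Bayes optimal there, so by convexity their average has error at most $B'_n$. The triangle inequality completes the proof. ∎

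### 9.2 Proof of Theorem 3

If $\hat p$ is the mean of $k$ independent Bernoulli variables with parameter $p$, then
$$T(p,\hat p):=\exp\Big(\lambda k\Big[\frac p{1+\lambda}-\hat p\Big]\Big)$$
has expectation at most one, because $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. If $\log_2T\le L$ with $L\ge0$, then
$$p\le(1+\lambda)\hat p+2L/(\lambda k).\tag{8}$$

Take $k=|J|$. By the inequalities of Markov and Kraft, the following hold together with probability at least $1-\alpha$:
$$\log_2T(R(g),R_J(g))\le K(A)+\log_2(2/\alpha)\quad\text{for all }A,\tag{9}$$
$$K(\mathbf x)\ge-\log_2P_X^n(\mathbf x)-\log_2(2/\alpha).\tag{10}$$

Fix $A$ and a pair $\omega=(h,u)$. For any input sequence $\mathbf x$, run $A$ on the labels $h(x_i)\oplus u_i$ outside $J$. Let $p$ be the probability under $P_X$ that its output disagrees with $h$, and let $\hat p$ be the fraction of disagreements on $J$.

With $\omega$ fixed, the output does not depend on the inputs in $J$. Thus $P_X^n(\mathbf x)T(p,\hat p)$ sums to at most one over $\mathbf x$, and it is lower semicomputable from $\omega$ and $A$. The conditional coding theorem (Li and Vitányi, 2008, Chapter 4) gives
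$$K(\mathbf x|\omega)\le-\log_2\big(P^n_X(\mathbf x)T(p,\hat p)\big)+K(A)+O(1)$$
for all $\mathbf x$, $\omega$ and $A$.

At $\omega=\omega_h$ the simulated labels are the observed ones, so the output is $g$. With (10) we obtain
$$\log_2T(p,\hat p)\le\Delta(h)+K(A)+\log_2(2/\alpha)+O(1).$$
Apply (8) to this bound and to (9). The claim follows from $R(h)\le p+R(g)$ and $\hat p\le R_J(h)+R_J(g)$. ∎

### 9.3 Proof of Theorem 4

We write $A=B+O(t)$ if $\mathbf E\|A-B\|\le Ct$. The direction of a zero vector is drawn uniformly at random.

Let $P_0$ be the law under which $(U,V)$, $(\hat a,\hat c)$ and $\zeta$ are independent with their actual marginals. The fitted mechanism depends on $(U,V)$ only through $M$, so the actual law has divergence $\Delta$ from $P_0$.

**Lemma 3 (concentration survives weak dependence).** Suppose that under $P_0$, given some variables $\mathcal G$, the vector $e$ is uniform on the unit sphere of a subspace of dimension at least $d-1$. Let $F$ be an $L$-Lipschitz function on that sphere with spherical mean $\bar F$, where the subspace, $F$ and $L$ are determined by $\mathcal G$. Then, under the actual law,
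$$\mathbf E|F(e)-\bar F|\le C\varepsilon\sqrt{\mathbf EL^2}.$$

*Proof.* Put $G:=d(F(e)-\bar F)^2/(C_0L^2)$. By concentration on the sphere (Ledoux, 2001), $\mathbf E_{P_0}\exp G\le2$ for a universal constant $C_0$. The Donsker–Varadhan inequality gives $\mathbf EG\le\Delta+\log2$. Now use Cauchy–Schwarz. ∎

Define
$$\hat w:=UV^T\hat c=\Sigma^{1/2}(a'-\hat a).$$
Then $\mathbf E\|\hat w\|^4\le C$. Under $P_0$, the law of $\hat w$ given $(\hat a,\hat c,U)$ is rotation invariant. Steps 1 and 2 use only these facts, the moment bound on $\hat a$, and the bound on the divergence. They therefore apply also to the true pair $(a,c)$, whose dependence is zero.

*Step 1: lengths.* Let $Q$ be a symmetric matrix of bounded norm determined by $\Sigma$. View $a'^TQa'$, with $a'=\hat a+\Sigma^{-1/2}\hat w$, as a function of the direction of $\hat w$. Its Lipschitz constant is at most $C(\|\hat a\|^2+\|\hat w\|^2)$. Lemma 3 gives
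$$a'^TQa'=\hat a^TQ\hat a+\|\hat w\|^2\tau(Q\Sigma^{-1})+O(\varepsilon),\tag{11}$$
and in the same way
$$\|a'-\hat a\|^2=\|\hat w\|^2\tau(\Sigma^{-1})+O(\varepsilon).\tag{12}$$

Take $Q_0=\Sigma^{-1}-\tau(\Sigma^{-1})I$, the matrix behind the test statistic of Janzing and Schölkopf (2018). Lemma 3, applied to the direction of $U^T\hat a$, gives $\hat a^TQ_0\hat a=O(\varepsilon)$. Since $\tau(Q_0\Sigma^{-1})=v$, equation (11) becomes
$$a'^TQ_0a'=v\|\hat w\|^2+O(\varepsilon).$$
The same holds with the true $w=UV^Tc\sim\mathcal N(0,\sigma^2I/d)$, and the left side is unchanged. Therefore
$$\|\hat w\|^2=\|w\|^2+O(\varepsilon)=\sigma^2+O(\varepsilon).\tag{13}$$
Comparing (11) for the two pairs now yields
$$\hat a^TQ\hat a=a^TQa+O(\varepsilon).\tag{14}$$
Together with (12), this proves (a).

*Step 2: a hold-out set for confounding.* We split the data by adding and subtracting noise, as in Rasines and Young (2023) and Leiner et al. (2025). The point is that the same split works for the fitted mechanism, whose noise need not be Gaussian. Put
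$$a_1:=a'+\delta\Sigma^{-1/2}\zeta,\qquad a_2:=a'-\delta^{-1}\Sigma^{-1/2}\zeta .$$
Then $\mathcal D=(\Sigma,a_1)$ and $a_i=\hat a+\Sigma^{-1/2}w_i$, where $w_1=\hat w+\delta\zeta$ and $w_2=\hat w-\zeta/\delta$. Decompose
$$w_2=t\,\nu+r\,e,\qquad \nu:=w_1/\|w_1\|,$$
with $r\ge0$ and a unit vector $e\perp\nu$.

We first claim that
$$t=O(\varepsilon/\delta),\qquad r=s+O(\varepsilon/\delta).\tag{15}$$
Let $e_1,e_2$ be the Gram–Schmidt basis of $\hat w,\zeta$. By (13), $\hat w=\sigma e_1+O(\varepsilon)$. Since $\zeta$ is an independent Gaussian, $\zeta=\sigma e_2+O(d^{-1/2})$. Hence
$$w_1=\sigma(e_1+\delta e_2)+O(\varepsilon),\qquad w_2=\sigma(e_1-e_2/\delta)+O(\varepsilon/\delta).$$
The two leading vectors are orthogonal. The first has length at least $\sigma$, so $\nu$ is within $O(\varepsilon)$ of its direction. The second has length $s\le C/\delta$. This gives the bound on $t$ and $\|w_2\|=s+O(\varepsilon/\delta)$. Since $|r-\|w_2\||\le|t|$, claim (15) follows.

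Under $P_0$, given $(\hat a,\hat c,U)$, the pair $(w_1,w_2)$ is invariant under simultaneous orthogonal maps. Given $\mathcal G=(\hat a,\hat c,U,w_1,t,r)$, the vector $e$ is therefore uniform on the unit sphere of $\nu^\perp$. Moreover, $\mathcal G$ determines $\mathcal D$.

We may assume $\psi(\mathcal D,0)=0$. The function
$$F(e):=\psi(\mathcal D,\hat a+s\Sigma^{-1/2}e)$$
is $C/\delta$-Lipschitz. By (15) and Lemma 3,
$$\psi(\mathcal D,a_2)=F(e)+O(\varepsilon/\delta)=\bar F+O(\varepsilon/\delta).$$
The normalized projection of $g$ onto $\nu^\perp$ is uniform on that sphere and lies within $O(d^{-1/2})$ of $g$. Consequently,
$$\big|\mathbf E\psi(\mathcal D,a_2)-\mathbf E\psi(\mathcal D,\hat a+N)\big|\le C\varepsilon/\delta .$$
The same bound holds with $a$ in place of $\hat a$, and $a_2$ is the same vector in both cases. This proves (b).

*Step 3: risk.* Let $m:=\mathbf E[a|\mathcal D]$, so that $\|m\|\le\kappa$. Part (b) with $\psi(\mathcal D,b)=m^TQb/\kappa$ gives
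$$|\mathbf E\,m^TQ(\hat a-a)|\le C\varepsilon/\delta.$$
Together with (14) and $\mathbf E\|a-m\|_Q^2=B_Q(\sigma_\delta)$, this shows
$$\big|\mathbf E\|\hat a-m\|_Q^2-B_Q(\sigma_\delta)\big|\le C\varepsilon/\delta.\tag{16}$$
Now (5) follows from $\|\hat a-a\|_Q^2\le2\|\hat a-m\|_Q^2+2\|a-m\|_Q^2$.

For (4), let $m_0:=\mathbf E[a|\Sigma,a']$. By sufficiency, $m_0$ is the mean of $a$ given everything the learner sees. Since $\mathcal D$ is a noisy version of $(\Sigma,a')$, we have
$$\mathbf E\|\hat a-a\|_Q^2=B_Q(\sigma)+\mathbf E\|\hat a-m_0\|_Q^2,\qquad \mathbf E\|m_0-m\|_Q^2=B_Q(\sigma_\delta)-B_Q(\sigma).$$
By Cauchy–Schwarz, replacing $m$ by $m_0$ in (16) costs at most $C\sqrt{B_Q(\sigma_\delta)-B_Q(\sigma)}$. This proves (4). ∎

### 9.4 Proof of Lemma 2

Consider the vectors in $d^{-3/4}\mathbb Z^d$ of norm at most $\kappa$. Their integer coordinates have squares summing to at most $\kappa^2d^{3/2}$, so they take at most $C\sqrt d$ distinct values. Listing these values with their multiplicities shows that there are at most $\exp(C\sqrt d\log d)$ orbits under permutation of the coordinates.

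Let the prior $\Pi'$ choose uniformly an orbit, a vector $\tilde a$ in that orbit, and a value $\tilde\sigma$ from a grid of mesh $1/\ell$ in $[1/\kappa,\kappa]$. The learner samples from the posterior of $\Pi'$. The likelihood depends on the data only through $\operatorname{Var}(Y-\tilde a^T\mathbf X)$, so the covariance matrix suffices.

By Lemma 1 we need to bound $\mathrm{KL}(P\|P')$. By convexity, we may assume that $a$ is uniform on a single permutation orbit. Rounding its coordinates towards zero gives $\tilde a$ with $\|a-\tilde a\|^2\le d^{-1/2}$. For the nearest $\tilde\sigma$, the two Gaussian laws of $M^Ta+c$ have divergence at most
$$Cd\|a-\tilde a\|^2+C\ell(\sigma-\tilde\sigma)^2\le C\sqrt d .$$
Averaging over permutations preserves this bound. As in (2), passing to the mixture adds at most $C(\sqrt d\log d+\log\ell)$. ∎
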